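\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem*{ex*}{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\Int}{\mathrm{Int}}

\title[Rational quasi-independence models: a short proof]{A short proof of the
classification of quasi-independence models with rational MLE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the theorem of Coons and Sullivant that a
two-way quasi-independence model has rational maximum likelihood estimator exactly when
its graph is doubly chordal bipartite, together with their formula for the estimator.
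The formula is correct because it fixes every point of the model and depends only on the
row and column sums of the data. For every other graph, we exhibit counts that are
polynomial in $N$ and have a fitted value of order $\sqrt{N}$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:Intro}

Coons and Sullivant \cite{CS} determined which two-way quasi-independence models have a
maximum likelihood estimator that is a rational function of the data. The general shape
of such estimators was known from the work of Huh \cite{Huh} and of Duarte, Marigliano
and Sturmfels \cite{DMS}. For this family of models, \cite{CS} supplies a criterion that
can be read from a graph, and a closed formula. The purpose of this paper is to prove
both by elementary arguments.

Quasi-independence is the form that independence takes in a contingency table some of
whose cells are forced to be empty; see \cite[Chapter~5]{BFH}. Write
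$[m]=\{1,\dots,m\}$, and let $S\subset[m]\times[n]$ be the nonempty set of permitted
cells. We often shorten $(i,j)$ to $ij$.

\begin{defn}
The \emph{quasi-independence model} $\Mcal_S$ consists of the probability distributions
$p\in\R^S$ of the form $p_{ij}=s_it_j$, where all $s_i$ and $t_j$ are positive.
\end{defn}

\begin{defn}
Let $G_S$ be the bipartite graph whose vertices are the $m$ rows and the $n$ columns and
whose edges are the cells in $S$. It is \emph{doubly chordal bipartite} if no cycle of
length at least $6$ has fewer than two chords.
\end{defn}

Given nonzero data $u\in\R^S_{\ge0}$, the \emph{maximum likelihood estimate} (MLE), when
it exists, is the point $\hat p\in\Mcal_S$ at which
$L(p\mid u)=\prod_{e\in S}p_e^{u_e}$ is largest. The model has \emph{rational MLE} if
$\hat p$ agrees with a fixed rational function of $u$ for generic counts $u$, that is,
for all counts outside the zero set of some nonzero polynomial.

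\begin{thm}[{\cite[Theorem~1.3]{CS}}]\label{thm:Intro}
The model $\Mcal_S$ has rational MLE precisely when $G_S$ is doubly chordal bipartite.
\end{thm}

The full statement, which includes the formula, is Theorem~\ref{thm:Main}.

In \cite{CS}, necessity is proved by using the Horn uniformization to show that
rationality passes to facial submodels, and then computing the maximum likelihood
degrees of the minimal obstructions. Am\'endola, Oldekop and Wiesmann \cite{AOW} have
since reproved and strengthened the first of these steps by parameter continuation.
Sufficiency is proved in \cite{CS} by checking that the proposed formula has the right
marginals, which takes a long induction over a poset of cliques, and that it satisfies
the equations coming from a Markov basis. Coons, Harrington and Paul \cite{CHP} build on
that poset to realize the rational models as iterated toric fiber products.

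We avoid these steps as follows. For necessity, we stay in the given model and watch one
fitted value along one curve of data. The same estimate treats all the obstructions. For
sufficiency, we begin with the true MLE $\hat p$ and evaluate the proposed formula $\Phi$
there. A telescoping product gives $\Phi(\hat p)=\hat p$, and $\Phi(\hat p)=\Phi(u)$
because each factor of $\Phi$ is a function of the marginals. Thus no rational functions
ever have to be added. We do not recover the auxiliary results of \cite{CS} on facial
submodels and on maximum likelihood degrees, as the classification no longer needs them.

Both ideas have precedents. Data depending on powers of a parameter are the subject of
tropical maximum likelihood estimation \cite{ABF,BDH}, \cite[Section~5]{AOW}. Expressing
a point of the model through its sufficient statistics is a classical route to the MLE
of a decomposable graphical model \cite{Lau}, and it underlies the connection between
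rational MLE and linear precision \cite{GS,CC}. The facts about graphs that we need are
known, and we credit and prove each one where it is used.

Section~\ref{sec:Birch} recalls Birch's theorem, and Section~\ref{sec:NonRational}
proves necessity. In Section~\ref{sec:Formula} we state the formula and describe the
cliques that occur in it. Section~\ref{sec:Check} completes the proof.

\section{Maximum Likelihood Estimates and their Marginals}\label{sec:Birch}

This section contains the only statistical fact that we use. A \emph{table} is a vector
$x\in\R^S$. Its \emph{marginals} are its row sums $x_{i+}$ and column sums $x_{+j}$, and
its total is $x_{++}$. In terms of $G_S$, the marginal at a vertex is the sum of $x$
over the edges at that vertex. We include the standard proof of the following form of
Birch's theorem \cite{Birch}.

\begin{thm}[Birch's Theorem]\label{thm:Birch}
Let $u\in\R^S_{\ge0}$ be nonzero. If an MLE $\hat p$ exists, then it is unique, and the
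\emph{fitted table} $u_{++}\hat p$ has the same marginals as $u$. It exists whenever all
entries of $u$ are positive.
\end{thm}

\begin{proof}
Write $\hat p_{ij}=\exp(a_i+b_j)$. Then $(a,b)$ maximizes
\[
\sum_{ij\in S}u_{ij}(a_i+b_j)-u_{++}\log\sum_{ij\in S}\exp(a_i+b_j)
\]
over $\R^{m+n}$, and the vanishing of the partial derivatives is the equality of
marginals. Consequently $\log L(p\mid u)=u_{++}\sum_e\hat p_e\log p_e$ for all
$p\in\Mcal_S$, and uniqueness follows from Gibbs' inequality. Finally, $\Mcal_S$ is
closed in the open simplex, since it is cut out by linear conditions on $\log p$. For
positive $u$ the likelihood vanishes on the boundary of the simplex, so its maximum over
the closure of $\Mcal_S$ is attained in $\Mcal_S$.
\end{proof}

\section{Models whose MLE is Not Rational}\label{sec:NonRational}

In this section we prove the following half of Theorem~\ref{thm:Intro}.

\begin{thm}\label{thm:NotRational}
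If $G_S$ is not doubly chordal bipartite, then the MLE of $\Mcal_S$ is not rational.
\end{thm}

Among the cycles of length at least $6$ with at most one chord, let $Z$ be a shortest. A
chord would cut $Z$ into two shorter chordless cycles, both of length $4$ by minimality.
So either $Z$ is chordless, or it is a $6$-cycle with exactly one chord $f$, called a
\emph{double square}. These are the familiar obstructions of \cite{BM,CS}.

List the vertices of $Z$ in order as $v_1,\dots,v_{2k}$, where $k\geq3$, and let
$e_r=v_rv_{r+1}$, with indices modulo $2k$. If there is a chord, choose the labels so
that $f=v_3v_6$. Then $e_1,e_2,f,e_6$ is a $4$-cycle. Fix $c\in\Z^S_{>0}$, and for each
positive integer $N$ define counts $u=u(N)$ by
\[
u_e=\begin{cases}
c_eN^2 & \text{if } e=e_1,\\
c_eN & \text{if $e$ is an edge of $Z$ other than } e_1,e_3,e_5,\\
c_e & \text{otherwise.}
\end{cases}
\]
Let $x=u_{++}\hat p$ be the fitted table, and write $u_r$ and $x_r$ for $u_{e_r}$ and
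$x_{e_r}$. Asymptotic notation refers to $N\to\infty$ with $S$ and $c$ fixed.

\begin{lemma}\label{lem:Sqrt}
There is a constant $\gamma>0$ such that $x_3\sim\sqrt{\gamma N}$.
\end{lemma}

\begin{proof}
The table $x$ is positive and has the same marginals as $u$. Its entries have the form
$s_it_j$, so the two products of alternate entries around any cycle are equal.

We first show that $x_e=O(1)$ for every edge $e$ not in $Z$. If $e$ has an endpoint
outside $Z$, this holds because the marginal there does not depend on $N$. The only
other possibility is $e=f$. In that case the marginals at $v_3$ and $v_6$ are $O(N)$, so
$x_2$ and $x_6$ are $O(N)$. Since $v_2$ is not on $f$, the marginal at $v_2$ now gives
$x_1=u_1+O(N)$. Hence $x_f=x_2x_6/x_1=O(1)$.

Thus both $x$ and $u$ are bounded off $Z$, and the marginal at $v_{r+1}$ gives
$(x_r-u_r)+(x_{r+1}-u_{r+1})=O(1)$. Put $\alpha=x_3>0$. As $u_3$ is constant, we obtain
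\begin{equation}\label{eqn:Alternate}
x_r=\begin{cases}
u_r+\alpha+O(1)&\text{for odd } r,\\
u_r-\alpha+O(1)&\text{for even } r.
\end{cases}
\end{equation}
As $u_5$ is also constant, the product relation around $Z$ reads
\begin{equation}\label{eqn:Cycle}
\alpha\,\big(\alpha+O(1)\big)=x_3x_5
=\frac{x_2x_4\cdots x_{2k}}{x_1\prod_{\ell=4}^{k}x_{2\ell-1}},
\end{equation}
where the product over $\ell$ is empty when $k=3$.

If each $x_r$ in the last quotient is replaced by $u_r$, the result is
$\gamma N^k/(N^2N^{k-3})=\gamma N$ for a constant $\gamma>0$. Because $\alpha>0$,
Equation~\eqref{eqn:Alternate} shows that each factor in the numerator is at most
$u_r+O(1)$ and each factor in the denominator is at least $u_r-O(1)$. So the quotient is
$O(N)$, and therefore $\alpha=O(\sqrt N)$. Using \eqref{eqn:Alternate} again, we find
that $x_r\sim u_r$ for every factor of the quotient. Hence
$\alpha(\alpha+O(1))\sim\gamma N$, which gives $\alpha\sim\sqrt{\gamma N}$.
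\end{proof}

\begin{ex}
For the double square $S=\{11,12,21,22,23,32,33\}$ with all $c_e=1$, the data and the
leading terms of the fitted table are
\[
u=\begin{bmatrix}N^2&N&0\\ N&1&1\\ 0&1&N\end{bmatrix}
\qquad\text{and}\qquad
x\sim\begin{bmatrix}N^2&N&0\\ N&1&\sqrt N\\ 0&\sqrt N&N\end{bmatrix}.
\]
\end{ex}

\begin{proof}[Proof of Theorem~\ref{thm:NotRational}]
Suppose that the MLE is rational. Then there are polynomials $P$ and $Q\neq0$ such that
the fitted value at $e_3$ equals $P(u)/Q(u)$ for all $u\in\Z^S_{>0}$ with $Q(u)\ne0$.
Choose $c\in\Z^S_{>0}$ with $Q(c)\neq0$. Since $u(1)=c$, the polynomial $Q(u(N))$ in $N$
is nonzero. So $x_3$ agrees with a rational function of $N$ for all large $N$. A nonzero
rational function is asymptotic to a constant times an integer power of $N$, and this
contradicts Lemma~\ref{lem:Sqrt}.
\end{proof}

\section{Cliques and the Formula for the MLE}\label{sec:Formula}

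In this section we state the theorem in full and describe the sets that index the
factors of the formula. The terminology is that of \cite{CS}.

\begin{defn}
A \emph{clique} is a nonempty subset of $S$ of the form $R\times K$, with $R$ a set of
rows and $K$ a set of columns. For $ij\in S$, let $\Max(ij)$ be the set of
inclusion-maximal cliques containing $ij$. Let $\Int(ij)$ consist of the
inclusion-maximal sets among the intersections of two distinct members of $\Max(ij)$.
\end{defn}

For a table $u$ and a set $C\subset S$, write $C^+(u)=\sum_{e\in C}u_e$. Define a
rational map $\Phi$ by
\[
\Phi_{ij}(u)=\frac{u_{i+}\,u_{+j}\displaystyle\prod_{C\in\Int(ij)}C^+(u)}
{u_{++}\displaystyle\prod_{D\in\Max(ij)}D^+(u)}.
\]

\begin{thm}[{\cite[Theorem~5.4]{CS}}]\label{thm:Main}
The model $\Mcal_S$ has rational MLE precisely when $G_S$ is doubly chordal bipartite.
In that case the MLE equals $\Phi(u)$ for every nonzero $u\in\R^S_{\ge0}$ for which it
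exists, and in particular for every positive $u$.
\end{thm}

\begin{ex}\label{ex:Running}
Let $S=\{11,12,13,21,22,31\}$. The members of $\Max(11)$ are
\[
\{1\}\times\{1,2,3\},\qquad\{1,2\}\times\{1,2\},\qquad\{1,2,3\}\times\{1\},
\]
and those of $\Int(11)$ are $\{11,12\}$ and $\{11,21\}$. After cancellation,
\[
\Phi_{11}(u)=\frac{(u_{11}+u_{12})(u_{11}+u_{21})}{u_{++}(u_{11}+u_{12}+u_{21}+u_{22})}.
\]
\end{ex}

In this example the row sets of the maximal cliques are nested. This is a known property
of graphs with no induced double square; see \cite{AVJ}, \cite[Lemma~1]{ACF} and
\cite[Proposition~6.2]{CS}.

\begin{lemma}\label{lem:Chain}
Let $G_S$ be doubly chordal bipartite and let $ij\in S$. The members of $\Max(ij)$ can be
listed as $D_a=R_a\times K_a$ for $1\le a\le h$, with
\[
R_1\subsetneq\dots\subsetneq R_h
\qquad\text{and}\qquad
K_1\supsetneq\dots\supsetneq K_h.
\]
Row $i$ of $S$ is $\{i\}\times K_1$, column $j$ of $S$ is $R_h\times\{j\}$, and
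$\Int(ij)$ consists of the $h-1$ sets $R_a\times K_{a+1}$.
\end{lemma}

\begin{proof}
In a maximal clique $R\times K$, each of $R$ and $K$ is the set of common neighbors of
the other. So for $R\times K$ and $R'\times K'$ in $\Max(ij)$, we have $R\subset R'$ if
and only if $K\supset K'$. Suppose that there are rows $i_1\in R\setminus R'$ and
$i_2\in R'\setminus R$. By maximality, there are columns $j_2\in K'$ and $j_1\in K$ with
$i_1j_2\notin S$ and $i_2j_1\notin S$. The rows $i_1,i,i_2$ and the columns $j_1,j,j_2$
then meet $S$ in the pattern
\[
\begin{bmatrix}\star&\star&0\\ \star&\star&\star\\ 0&\star&\star\end{bmatrix}.
\]
This is a $6$-cycle with only one chord, which is impossible. So the two chains exist.

Row $i$ and column $j$ of $S$ are cliques containing $ij$, so each lies in some $D_a$.
This identifies $K_1$ and $R_h$. Finally, for $a<b$ we have
$D_a\cap D_b=R_a\times K_b\subset R_a\times K_{a+1}$, and none of the sets
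$R_a\times K_{a+1}$ contains another.
\end{proof}

\section{Recovering the MLE from its Marginals}\label{sec:Check}

We deduce the formula from two lemmas. The first says that $\Phi$ fixes the model, and
the second that $\Phi$ sees only the marginals. In both, $G_S$ is doubly chordal
bipartite, $ij\in S$ is fixed, and we use the notation of Lemma~\ref{lem:Chain}.

\begin{lemma}\label{lem:Fixed}
If $x$ is a positive multiple of a point of $\Mcal_S$, then $\Phi_{ij}(x)=x_{ij}/x_{++}$.
\end{lemma}

\begin{proof}
Choose positive $s$ and $t$ with $x_{k\ell}=s_kt_\ell$ for all $k\ell\in S$. Put
$s(R)=\sum_{k\in R}s_k$ and $t(K)=\sum_{\ell\in K}t_\ell$. The sum of $x$ over a clique
$R\times K$ is $s(R)t(K)$. So Lemma~\ref{lem:Chain} gives
\[
x_{++}\Phi_{ij}(x)
=\frac{s_i\,t(K_1)\cdot s(R_h)\,t_j\cdot\prod_{a=1}^{h-1}s(R_a)\,t(K_{a+1})}
{\prod_{a=1}^{h}s(R_a)\,t(K_a)}
=s_it_j.\qedhere
\]
\end{proof}

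\begin{lemma}\label{lem:Marginals}
If two tables $u$ and $x$ have the same marginals, then $C^+(u)=C^+(x)$ for every
$C\in\Max(ij)\cup\Int(ij)$.
\end{lemma}

\begin{proof}
We must show that $C^+(z)=0$ for every table $z$ with zero marginals. We begin with the
standard reduction to $4$-cycles (compare \cite[Chapter~10]{AHT}). A \emph{cycle table}
has entries alternately $1$ and $-1$ around a cycle of $G_S$, and is zero elsewhere. If
$z\neq0$, then no vertex meets exactly one edge of its support, so the support contains
a cycle. Subtracting a multiple of the corresponding cycle table shrinks the support.
Hence $z$ is a linear combination of cycle tables. A cycle of length at least $6$ has a
chord, so its table is the sum of the tables of two shorter cycles, which cancel on the
chord. We may therefore assume that $z$ is a cycle table supported on a $2\times2$
clique $B$, and also that $B$ meets $C$.

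Write $C=D_a\cap D_b=R_a\times K_b$ with $b=a$ or $b=a+1$, and extend $B$ to a maximal
clique $R\times K$. By Lemma~\ref{lem:Chain} applied at a cell of $B\cap C$, the set $R$
is comparable with both $R_a$ and $R_b$. If $R_a\subsetneq R\subsetneq R_b$, then
$i\in R$ and $j\in K_b\subset K$. This would make $R\times K$ a member of $\Max(ij)$
strictly between $D_a$ and $D_b$, and there is none. Two cases remain.

If $R\subset R_a$, then $B\cap C$ is a union of columns of $B$. If $R\supset R_b$, then
$K\subset K_b$, and $B\cap C$ is a union of rows of $B$. Since $z$ sums to zero along
each row and each column of $B$, we have $C^+(z)=0$ in both cases.
\end{proof}

\begin{ex*}[Example~\ref{ex:Running}, continued]
In terms of marginals,
\[
\Phi_{11}(u)=\frac{(u_{1+}-u_{+3})(u_{+1}-u_{3+})}{u_{++}(u_{++}-u_{3+}-u_{+3})}.
\]
\end{ex*}

\begin{proof}[Proof of Theorem~\ref{thm:Main}]
Let $G_S$ be doubly chordal bipartite, let $\hat p$ be the MLE for $u$, and put
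$x=u_{++}\hat p$. By Birch's theorem, $x$ and $u$ have the same marginals. By
Lemma~\ref{lem:Marginals}, each linear factor of $\Phi$ takes the same value at $u$ as at
the positive table $x$. So $\Phi(u)$ is defined, and Lemma~\ref{lem:Fixed} gives
\[
\Phi(u)=\Phi(x)=x/x_{++}=\hat p.
\]
Since $\hat p$ exists for all positive $u$, the model has rational MLE. The converse is
Theorem~\ref{thm:NotRational}.
\end{proof}

\begin{rmk}
When some counts are zero, the MLE may fail to exist in the open model $\Mcal_S$. For
doubly chordal bipartite $G_S$, the point $\Phi(u)$ still maximizes the likelihood over
the closure of $\Mcal_S$ whenever its denominators are nonzero. Indeed, add
$\epsilon>0$ to every entry of $u$ to obtain $u^\epsilon$. For every $p\in\Mcal_S$,
\[
L(p\mid u^\epsilon)\le L(\Phi(u^\epsilon)\mid u^\epsilon)\le L(\Phi(u^\epsilon)\mid u),
\]
and the claim follows on letting $\epsilon\to0$.
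\end{rmk}

\begin{thebibliography}{99}

\bibitem{ABF}
D.~Agostini, T.~Brysiewicz, C.~Fevola, L.~K\"uhne, B.~Sturmfels and S.~Telen,
Likelihood degenerations (with an appendix by T.~Lam),
\emph{Adv. Math.} 414 (2023), 108863.

\bibitem{AOW}
C.~Am\'endola, J.~Oldekop and M.~Wiesmann,
The maximum likelihood degree of toric models is monotonic, arXiv:2507.02719.

\bibitem{AVJ}
J.~Amilhastre, M.~C. Vilarem and P.~Janssen,
Complexity of minimum biclique cover and minimum biclique decomposition for bipartite
domino-free graphs, \emph{Discrete Appl. Math.} 86 (1998), 125--144.

\bibitem{AHT}
S.~Aoki, H.~Hara and A.~Takemura,
\emph{Markov Bases in Algebraic Statistics}, Springer, 2012.

\bibitem{ACF}
N.~Apollonio, M.~Caramia and P.~G. Franciosa,
On the Galois lattice of bipartite distance hereditary graphs, arXiv:1406.0154.

\bibitem{BM}
H.-J. Bandelt and H.~M. Mulder,
Distance-hereditary graphs, \emph{J. Combin. Theory Ser. B} 41 (1986), 182--208.

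\bibitem{Birch}
M.~W. Birch,
Maximum likelihood in three-way contingency tables,
\emph{J. Roy. Statist. Soc. Ser. B} 25 (1963), 220--233.

\bibitem{BFH}
Y.~M. Bishop, S.~E. Fienberg and P.~W. Holland,
\emph{Discrete Multivariate Analysis: Theory and Practice}, Springer, 2007.

\bibitem{BDH}
E.~Boniface, K.~Devriendt and S.~Ho\c{s}ten,
Tropical toric maximum likelihood estimation, arXiv:2404.10567.

\bibitem{CC}
P.~Clarke and D.~A. Cox,
Moment maps, strict linear precision, and maximum likelihood degree one,
arXiv:1810.03672.

\bibitem{CHP}
J.~I. Coons, H.~A. Harrington and N.~C. Paul,
Geometry of rational quasi-independence models as toric fiber products, arXiv:2405.13897.

\bibitem{CS}
J.~I. Coons and S.~Sullivant,
Quasi-independence models with rational maximum likelihood estimator,
\emph{J. Symbolic Comput.} 104 (2021), 917--941; arXiv:2006.06832.

\bibitem{DMS}
E.~Duarte, O.~Marigliano and B.~Sturmfels,
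Discrete statistical models with rational maximum likelihood estimator,
\emph{Bernoulli} 27 (2021), 135--154.

\bibitem{GS}
L.~D. Garcia-Puente and F.~Sottile,
Linear precision for parametric patches, \emph{Adv. Comput. Math.} 33 (2010), 191--214.

\bibitem{Huh}
J.~Huh,
Varieties with maximum likelihood degree one, \emph{J. Algebr. Stat.} 5 (2014), 1--17.

\bibitem{Lau}
S.~L. Lauritzen,
\emph{Graphical Models}, Oxford University Press, 1996.

\end{thebibliography}

\end{document}
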